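\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\K}{\mathbb{K}}
\newcommand{\BB}{\mathfrak{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title{Boolean Sublattices in Large Concept Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Superpolynomial growth of concept lattices is known to force Boolean suborders of growing dimension. Such suborders need not respect meets and joins, and they do not even force a Boolean sublattice of dimension four. We show that a sufficiently large number of concepts does force Boolean sublattices. Suppose that a context has at most $n$ objects and at most $n$ attributes, and that its concept lattice has no Boolean sublattice of dimension $k$. Then every concept is generated by $O(k^{7/2}\sqrt{\ln n}\,(\ln\ln n)^2)$ objects, and there are at most $\exp(O(k^{7/2}(\ln n)^{3/2}(\ln\ln n)^2))$ concepts. Both bounds become false if sublattices are replaced by intervals. Whether the number of concepts is polynomial for fixed $k\ge4$ remains open. In addition, we show that a counting conjecture of Koyda and Stumme holds in all dimensions $k\ge3$ and fails in dimensions one and two.
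\end{abstract}

\section{Introduction}

A formal context with $n$ objects can have $2^n$ concepts. In Formal Concept Analysis (FCA) this growth is attributed to Boolean substructures. A context without a contranominal scale of dimension $k$ has $O(n^{k-1})$ concepts~\cite{AC}, and contranominal scales correspond to Boolean suborders of the concept lattice.

Koyda and Stumme~\cite{KS} point out that Boolean suborders and Boolean sublattices are different things. A suborder only records which concepts are comparable. A sublattice consists of $2^k$ concepts whose meets and joins in the whole lattice obey the Boolean laws. They characterize sublattices by closed-subcontexts, and they study when the suborder given by a contranominal scale is a sublattice. This raises the question whether the growth of a concept lattice can be attributed to Boolean \emph{sublattices}: how large can a concept lattice be if it omits one?

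In this paper we consider contexts with at most $n$ objects and at most $n$ attributes. We prove that, for fixed $k$, omitting the Boolean sublattice of dimension $k$ leaves at most
\[
\exp\big((\ln n)^{3/2+o(1)}\big)
\]
concepts (Theorem~\ref{thm:size}). The reason is that every concept is then generated by $(\ln n)^{1/2+o(1)}$ objects (Theorem~\ref{thm:gen}). As a consequence, excluding any fixed finite distributive lattice as a sublattice gives this bound, while excluding a non-distributive lattice still allows $2^n$ concepts.

The exponent $3/2$ lies below a natural barrier. Subspace lattices over $\mathbb F_2$ have $\exp(\Theta(\ln^2n))$ elements but no Boolean interval of dimension two. Below that size, an argument has to be able to find Boolean sublattices that are not intervals. We do not claim that $3/2$ is optimal: the best lower bound we know for fixed $k$ is of order $n^{k-1}$.

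\textbf{All contexts and lattices in this paper are finite.}

Section~\ref{sec:recap} fixes the notation, and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:boolean} compares Boolean suborders, sublattices and intervals, and settles the conjecture from~\cite{KS}. In Section~\ref{sec:frames} we show that a certain kind of probability distribution on extents forces a Boolean sublattice. In Section~\ref{sec:connect} we obtain such a distribution from a concept that needs many generators. Section~\ref{sec:interplay} combines the two results, and Section~\ref{sec:conclusion} closes with open questions.

\section{Recap on FCA and Notations}\label{sec:recap}

\subsection{Foundations}

We follow~\cite{GW} and write $[k]=\{1,\dots,k\}$. Let $\K=(G,M,I)$ be a formal context with derivation operators $(\cdot)'$ and concept lattice $\BB(\K)$. We identify each concept with its \emph{extent}, a set $Y\subseteq G$ with $Y''=Y$. The lattice operations are then $Y\wedge Z=Y\cap Z$ and $Y\vee Z=(Y\cup Z)''$. The context is \emph{clarified} if distinct objects have distinct derivations, and likewise for attributes.

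A set $S\subseteq X$ \emph{generates} the extent $X$ if $S''=X$. This is the case exactly if $S$ lies in no lower neighbour of $X$. We denote the least size of a generating set by $\gamma(X)$.

Throughout, $\Delta\ge16$ is a number such that no extent has more than $\Delta$ lower neighbours. Every lower neighbour of $X$ has the form $X\cap m'$ with $m\in M$, so $\Delta=\max\{|M|,16\}$ is always a valid choice. Note that $\ln\ln\Delta>1$.

\subsection{Boolean Substructures}

Let $\BB(k)$ be the lattice of all subsets of $[k]$. A subset of a lattice that is order isomorphic to $\BB(k)$ is a \emph{Boolean suborder of dimension $k$}. It is a \emph{Boolean sublattice} if it is closed under binary meets and joins, and a \emph{Boolean interval} if it is an interval. A sublattice need not contain the top or the bottom of the lattice.

A \emph{contranominal scale of dimension $k$} in $\K$ is a subcontext on objects $g_1,\dots,g_k$ and attributes $m_1,\dots,m_k$ with $g_iIm_j\Leftrightarrow i\ne j$. It exists if and only if $\BB(\K)$ has a Boolean suborder of dimension $k$~\cite{AC,KS}.

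\section{Related Work}\label{sec:related}

Albano and Chornomaz~\cite{AC} show that a context without a contranominal scale of dimension $k$ has at most $\sum_{i<k}\binom{|G|}{i}$ concepts. This is the FCA form of the Sauer--Shelah lemma~\cite{Sauer,Shelah}. For $k\le3$ a Boolean suborder of dimension $k$ yields a Boolean sublattice of that dimension (see~\cite[Lemma 73]{Gratzer} for $k=3$), so their bound answers our question in these cases. The lattice version of the Sauer--Shelah lemma by Cambie et al.~\cite{CCDFM} concerns shattering inside a fixed ambient lattice and does not produce sublattices.

In extremal set theory one studies families without a Boolean algebra of dimension $k$, where the operations are union and intersection. For fixed $k$, such a family on $n$ points has $O(2^n n^{-1/2^k})$ members~\cite{GRS,JLM}. A Boolean algebra of extents is a Boolean sublattice, so this bound applies to our problem. For $k\ge4$ we are not aware of a better published one.

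The closest work is that of Koyda and Stumme~\cite{KS}, whose closed-subcontexts describe all Boolean sublattices of a concept lattice. Boolean sublattices of particular lattices are studied by Foldes and Radeleczki~\cite{FR} and by Garber et al.~\cite{GGHKG}. Our Lemma~\ref{lem:frame} is a variant of Gottesman's criterion for Boolean antichains, see~\cite[Lemma 2.1]{GGHKG}.

We use two standard tools, the minimax theorem~\cite{vN} and the greedy covering argument~\cite{Lovasz}. The proof of Proposition~\ref{prop:nosep} plays a shrinking total weight against a small hitting set, an idea familiar from Clarkson's reweighting method~\cite{Clarkson}.

\section{Boolean Suborders, Sublattices and Intervals}\label{sec:boolean}

We first place sublattices between the two neighbouring notions. Suborders are plentiful. Koyda and Stumme~\cite{KS} conjecture that the concept lattice of a clarified context has at least as many Boolean suborders of dimension $k$ as the context has contranominal scales of dimension $k$.

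\begin{proposition}
The conjecture is true for every $k\ge3$ and false for $k\in\{1,2\}$.
\end{proposition}

\begin{proof}
Let $k\ge3$ and take a scale on $g_1,\dots,g_k$ and $m_1,\dots,m_k$. Put $e(A)=\{g_i\mid i\in A\}''$ for $A\subseteq[k]$ with $|A|\le k-2$. Further put $e([k]\setminus\{i\})=m_i'$ and $e([k])=G$. The map $e$ preserves inclusion. If $i\in A\setminus B$, then $g_i\in e(A)$, while $e(B)\subseteq m_i'$ and $g_i\notin m_i'$. Hence $e$ is an order embedding. Its image has the atoms $g_i''$ and the coatoms $m_i'$, and in a clarified context these determine the scale.

For $k\le2$, let $L$ consist of two disjoint, mutually incomparable two-element chains together with a top and a bottom. Consider the clarified context $(L,L,\le)$, whose concept lattice is $L$. It has $19$ non-incident pairs, but $L$ has only $11$ two-element chains. This settles $k=1$. Any choice of $a\le\hat a$ in the first chain and $b\le\hat b$ in the second gives a contranominal scale on the objects $a,b$ and the attributes $\hat a,\hat b$. These are $9$ scales, but $L$ has only $4$ Boolean suborders of dimension two. \qed
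\end{proof}

Suborders alone say nothing about sublattices of dimension four or more.

\begin{example}
Double every element of $\BB(d)$ in the sense of Day~\cite{Day}. That is, order the pairs $(A,\varepsilon)$ with $A\subseteq[d]$ and $\varepsilon\in\{0,1\}$ by $(A,\varepsilon)\le(B,\eta)$ iff $A\subsetneq B$, or $A=B$ and $\varepsilon\le\eta$. This lattice has a Boolean suborder of dimension $d$. Two incomparable elements have the join $(A\cup B,0)$ and the meet $(A\cap B,1)$. So no element is both a join and a meet of incomparable elements. Since $\BB(4)$ has such elements, it is not a sublattice.
\end{example}

Intervals, on the other hand, can be absent from fairly large lattices.

\begin{example}\label{ex:subspace}
Take the $n=2^d-1$ nonzero vectors of $\mathbb F_2^d$ as objects and the nonzero linear forms as attributes, where $v$ has $f$ iff $f(v)=0$. The concept lattice is the lattice of subspaces. It has at least $2^{\lfloor d^2/4\rfloor}$ elements, and its top needs $d=\log_2(n+1)$ generators. Every interval of length two has three middle elements. Hence there is no Boolean interval of dimension two or more.
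\end{example}

\begin{definition}
A context is \emph{$k$-free} if its concept lattice has no Boolean sublattice of dimension $k$.
\end{definition}

By~\cite{KS}, this means that no closed-subcontext has a concept lattice isomorphic to $\BB(k)$. In Sections~\ref{sec:frames} and~\ref{sec:connect}, $\K$ is a $k$-free context with $k\ge2$, and
\[
\delta=\frac1{4k^2},\qquad c=\frac{\delta}{3},\qquad d=k\,\lceil\log_2\ln\Delta\rceil .
\]

\section{Frames and Separating Distributions}\label{sec:frames}

\subsection{Frames and Their Defects}

The intersections of $k$ extents in general position form a Boolean suborder that is closed under meets. In a $k$-free context one of its joins has to fail. We exploit this failure for randomly chosen extents.

\begin{definition}
Let $Y$ and $Z_1,\dots,Z_k\subseteq Y$ be extents. For $U\subseteq[k]$ put
\[
Y[U]=Y\cap\bigcap_{i\notin U}Z_i .
\]
The tuple $(Z_1,\dots,Z_k)$ is a \emph{frame} in $Y$ if $Y[\{i\}]\not\subseteq Z_i$ for all $i$. A set $U$ with $|U|\ge2$ is a \emph{defect} if
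\[
\bigvee_{i\in U}\big(Y[U]\cap Z_i\big)\ne Y[U].
\]
\end{definition}

Note that $Y[U]$ does not depend on the $Z_i$ with $i\in U$.

\begin{lemma}\label{lem:frame}
Every frame has a defect.
\end{lemma}

\begin{proof}
We have $Y[U]\cap Y[V]=Y[U\cap V]$. If $i\in U\setminus V$, then $Y[\{i\}]\subseteq Y[U]$ and $Y[V]\subseteq Z_i$, so $Y[U]\ne Y[V]$. Suppose there is no defect. Then $Y[U]=\bigvee_{i\in U}Y[U\setminus\{i\}]$ whenever $|U|\ge2$. By induction, $Y[U]=\bigvee_{i\in U}Y[\{i\}]$ for all $U\neq\emptyset$. Thus $Y[U]\vee Y[V]=Y[U\cup V]$, and the $Y[U]$ form a Boolean sublattice of dimension $k$. This contradicts $k$-freeness. \qed
\end{proof}

\begin{lemma}\label{lem:popular}
Let $\xi_1,\dots,\xi_k$ be independent random variables with finitely many values, where $\xi_i$ determines an extent $Z_i\subseteq Y$. Let $E$ be an event of probability at least $1/2$ on which $(Z_1,\dots,Z_k)$ is a frame in $Y$. Then there are a set $U\subseteq[k]$ of size $u\ge2$ and values of the $\xi_i$, $i\notin U$, with the following property. Given these values, the probability that $E$ occurs and $U$ is a defect is at least $(2k)^{-u}$.
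\end{lemma}

\begin{proof}
On $E$ some set is a defect, and
\[
\sum_{|U|\ge2}(2k)^{-|U|}\le\sum_{u\ge2}\frac{2^{-u}}{u!}<\frac12 .
\]
So for some $U$, the probability that $E$ occurs and $U$ is a defect is at least $(2k)^{-|U|}$. Now average over the values of the $\xi_i$ with $i\notin U$. \qed
\end{proof}

The first consequence does not depend on the size of the context.

\begin{lemma}\label{lem:fractional}
Let $Y$ be an extent and $\mu$ a probability distribution on the extents properly contained in $Y$. Then some $g\in Y$ satisfies $\mu\{Z\mid g\notin Z\}\ge\delta$.
\end{lemma}

\begin{proof}
By compactness there is a pair $(Y,\mu)$ that minimizes $p=\max_{g\in Y}\mu\{Z\mid g\notin Z\}$ among all such pairs. Clearly $p>0$. Suppose that $p<\delta$.

For every extent $Z\subsetneq Y$ fix an object $g_Z\in Y\setminus Z$. Draw $Z_1,\dots,Z_k$ independently from $\mu$. For $i\ne j$ the probability of $g_{Z_i}\notin Z_j$ is at most $p$. Hence the tuple is a frame with probability at least $1-k^2p>1/2$.

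Take $U$, $u$ and the extents $Z_i$, $i\notin U$, from Lemma~\ref{lem:popular}. Let $\tilde\mu$ be the distribution of $\bigvee_{i\in U}(Y[U]\cap Z_i)$, conditioned on $U$ being a defect. It is a distribution on extents properly contained in $Y[U]$. An object $g\in Y[U]$ outside this join lies outside all $Z_i$ with $i\in U$. Therefore
\[
\tilde\mu\{Z\mid g\notin Z\}\le(2k)^up^u\le(2kp)^2=p^2/\delta<p .
\]
So the pair $(Y[U],\tilde\mu)$ contradicts the minimality of $p$. \qed
\end{proof}

\begin{lemma}\label{lem:hit}
Let $Y$ be an extent.
\begin{enumerate}
\item[i)] Let $\mu$ be a distribution on extents that do not contain $Y$, and let $\ell\in\mathbb N$. Then there is $S\subseteq Y$ with $|S|\le\ell$ and $\mu\{Z\mid S\subseteq Z\}\le e^{-\delta\ell}$.
\item[ii)] Given $m\ge1$ extents that do not contain $Y$, some $S\subseteq Y$ with $|S|\le1+\delta^{-1}\ln m$ lies in none of them.
\item[iii)] $\gamma(Y)\le1+4k^2\ln\Delta$.
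\end{enumerate}
\end{lemma}

\begin{proof}
For i) we build $S$ one object at a time. As long as $\mu\{Z\mid S\subseteq Z\}>0$, apply Lemma~\ref{lem:fractional} to the distribution of $Y\cap Z$ conditioned on $S\subseteq Z$. Adding the resulting object multiplies this probability by at most $1-\delta$. For ii) use the uniform distribution and $\ell=\lfloor\delta^{-1}\ln m\rfloor+1$. For iii) apply ii) to the lower neighbours of $Y$; if there are none, then $\gamma(Y)=0$. \qed
\end{proof}

The bound in iii) has the order of magnitude seen in Example~\ref{ex:subspace}. The rest of the proof replaces $\ln\Delta$ by roughly its square root.

\subsection{Separating Distributions}

\begin{definition}
Let $X$ be an extent, let $s,D\ge1$ be integers, and let $h>0$. A probability distribution $\mu$ on the extents contained in $X$ is \emph{$(s,D,h)$-separating} in $X$ if
\[
\mu\{Z\mid S\subseteq Z,\ Z_1\cap\dots\cap Z_D\not\subseteq Z\}\ge e^{-h}
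\]
for all $S\subseteq X$ with $|S|\le s$ and all $Z_1,\dots,Z_D$ in the support of $\mu$.
\end{definition}

We will show that $D$ cannot be much larger than $h$, unless $s$ is very small. Fix a distribution $\mu$ on the extents contained in $X$. An extent $Y\subseteq X$ has \emph{depth at most $j$} if $Y\supseteq X\cap Z_1\cap\dots\cap Z_j$ for some $Z_1,\dots,Z_j$ in the support of $\mu$. A \emph{position} is a pair $(Y,\cV)$, where $Y\subseteq X$ is an extent and $\cV$ is a set of extents none of which contains $Y$. We put
\[
\cH(Y,\cV)=\{Z\in\operatorname{supp}\mu\mid Y\not\subseteq Z,\text{ and }Y\cap Z\not\subseteq V\text{ for all }V\in\cV\}.
\]
This set can only shrink when $Y$ shrinks or $\cV$ grows. The next lemma shows that it can be made to shrink by a constant factor at a small cost in depth.

\begin{lemma}\label{lem:step}
Let $(Y,\cV)$ be a position, where $Y$ has depth at most $j$ and $\cH=\cH(Y,\cV)$ is nonempty. Then there is a position $(\tilde Y,\tilde\cV)$ such that $\tilde Y\subseteq Y$ has depth at most $j+d$, the set $\tilde\cV$ arises from $\cV$ by adding at most one extent, and
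\[
\mu(\cH(\tilde Y,\tilde\cV))\le(1-c)\,\mu(\cH).
\]
\end{lemma}

\begin{proof}
Let $\pi$ be $\mu$ conditioned on $\cH$. Call an extent $P\subseteq Y$ \emph{admissible} if it has depth at most $j+d$ and lies in no member of $\cV$. Suppose the lemma fails. Then
\begin{equation}\label{eq:stuck}
\pi\big(\cH(P,\cV\cup\{V\})\big)>1-c
\end{equation}
for every admissible $P$ and every extent $V\not\supseteq P$.

Let $T_r(P)$ be the set of tuples $(Z_1,\dots,Z_r)\in\cH^r$ with $\bigvee_{a=1}^r(P\cap Z_a)\ne P$. Put $L=\lceil\log_2\ln\Delta\rceil$, so that $d=kL$.

\medskip\noindent
\emph{Claim.} For each $\ell=0,\dots,L$ there are an integer $r\ge2^\ell$ and an admissible $P$ of depth at most $j+k\ell$ with $\pi^r(T_r(P))\ge\delta^{r-1}$.

\medskip
For $\ell=0$ take $P=Y$ and $r=1$, since no member of $\cH$ contains $Y$.

Now let $P$ and $r$ be given for some $\ell<L$. Draw tuples $\xi_1,\dots,\xi_k$ independently from $\pi^r$ conditioned on $T_r(P)$. Let $J_i$ be the join of the extents $P\cap Z$, where $Z$ runs through the entries of $\xi_i$. Then $J_i\subsetneq P$. Each $J_i$ contains the intersection of $P$ with a member of $\operatorname{supp}\mu$. So every intersection of $P$ with some of the $J_i$ has depth at most $j+k(\ell+1)\le j+d$. We use the notation $P[U]$ with respect to $(J_1,\dots,J_k)$.

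Let $E$ be the event that, for every $i$, the extent $P[\{i\}]$ lies in no member of $\cV\cup\{J_i\}$. To estimate its probability, fix $i$ and condition on $\xi_i$. Starting from $P$, intersect with the $J_a$, $a\neq i$, one at a time. Suppose that the current intersection $Q$ lies in no member of $\cV\cup\{J_i\}$, as is true at the start. Then $Q$ is admissible. If some entry $Z$ of the next tuple $\xi_a$ belongs to $\cH(Q,\cV\cup\{J_i\})$, then $Q\cap J_a\supseteq Q\cap Z$ again lies in no member of $\cV\cup\{J_i\}$. The tuple $\xi_a$ is independent of $Q$ and $J_i$. By \eqref{eq:stuck}, the probability that it has no such entry is at most $c^r/\delta^{r-1}\le\delta$. Summing over all steps and all $i$, we see that $E$ has probability at least $1-k^2\delta=3/4$.

On $E$ the tuple $(J_1,\dots,J_k)$ is a frame in $P$. Take $U$, $u$ and the tuples $\xi_i$, $i\notin U$, from Lemma~\ref{lem:popular}. They determine $P[U]$. This extent is admissible, because $E$ still has positive probability and $P[U]\supseteq P[\{i\}]$ for $i\in U$.

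For an entry $Z$ of $\xi_i$ we have $P[U]\cap Z\subseteq P[U]\cap J_i$. So whenever $U$ is a defect, the concatenation of the $\xi_i$, $i\in U$, belongs to $T_{ur}(P[U])$. Using $\delta^{-1}=(2k)^2$ and $u\ge2$, we obtain
\[
\pi^{ur}\big(T_{ur}(P[U])\big)\ge(2k)^{-u}\,\delta^{(r-1)u}=(2k)^u\,\delta^{ur}\ge\delta^{ur-1}.
\]
As $ur\ge2^{\ell+1}$, this proves the claim.

\medskip
Take $P$ and $r$ for $\ell=L$, so that $r\ge\ln\Delta$. For each tuple in $T_r(P)$ there is a lower neighbour $V$ of $P$ with $P\cap Z\subseteq V$ for all entries $Z$. None of these entries belongs to $\cH(P,\cV\cup\{V\})$. Hence \eqref{eq:stuck} gives $\delta^{r-1}\le\Delta c^r$, that is, $3^r\le\delta\Delta$. This is impossible, since $3^r\ge3^{\ln\Delta}>\Delta$. \qed
\end{proof}

\begin{proposition}\label{prop:nosep}
Let $h>0$ and $m=\lfloor h/c\rfloor+1$. If $s\ge1+\delta^{-1}\ln m$ and $D\ge md$, then no extent of the $k$-free context $\K$ carries an $(s,D,h)$-separating distribution.
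\end{proposition}

\begin{proof}
Suppose that $\mu$ is $(s,D,h)$-separating in $X$. Consider a position $(Y,\cV)$ with $|\cV|\le m$ and $Y$ of depth at most $D$. By Lemma~\ref{lem:hit}\,ii), some $S\subseteq Y$ with $|S|\le s$ lies in no member of $\cV$. (If $\cV$ is empty, take $S=\emptyset$.) Every $Z\in\operatorname{supp}\mu$ with $S\subseteq Z$ and $Y\not\subseteq Z$ belongs to $\cH(Y,\cV)$. Since $Y$ contains an intersection of $D$ members of the support, it follows that
\begin{equation}\label{eq:lower}
\mu(\cH(Y,\cV))\ge e^{-h}.
\end{equation}
Start from $(X,\emptyset)$ and apply Lemma~\ref{lem:step} $m$ times. All positions that occur satisfy \eqref{eq:lower}, so each application is allowed. For the last position we get $\mu(\cH(Y,\cV))\le(1-c)^m<e^{-h}$, which contradicts \eqref{eq:lower}. \qed
\end{proof}

\section{Connecting Generators and Separating Distributions}\label{sec:connect}

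We now show that an extent which needs many generators does carry a separating distribution. Fix an extent $X$, put $t=\gamma(X)$, and let $s$ be an integer with $4k^2\le s<t/4$. A subset of $X$ is \emph{small} if it has at most $s$ elements.

For $B\subseteq X$ let $\cW(B)$ be the set of lower neighbours of $X$ that contain $B$. It is nonempty whenever $|B|<t$. We measure how well its members cover the small sets.

\begin{definition}
For $B\subseteq X$ with $|B|\le t/2$ define $\kappa(B)$ by
\begin{equation}\label{eq:minimax}
e^{-\kappa(B)}=\max_\mu\ \min_{S\text{ small}}\ \mu\{Z\mid S\subseteq Z\}
=\min_\nu\ \max_{Z\in\cW(B)}\ \nu\{S\mid S\subseteq Z\}.
\end{equation}
Here $\mu$ ranges over the distributions on $\cW(B)$ and $\nu$ over the distributions on the small sets.
\end{definition}

The second equality is the minimax theorem for finite matrix games~\cite{vN}. When $B$ grows, $\cW(B)$ shrinks, so $\kappa$ is monotone increasing. Put
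\[
\kappa_0=\frac{4s\ln\Delta}{t}.
\]

\begin{lemma}\label{lem:kappa}
If $B\subseteq X$ and $|B|\le t/2$, then $1\le\kappa(B)\le\kappa_0$.
\end{lemma}

\begin{proof}
The lower bound follows from Lemma~\ref{lem:hit}\,i), since $\delta s\ge1$.

For the upper bound we look for $C\supseteq B$ with $\cW(C)\neq\emptyset$ and
\[
|\cW(C\cup S)|\ge e^{-\kappa_0}|\cW(C)|\quad\text{for all small }S.
\]
Start with $C=B$, and add a violating set $S$ to $C$ as long as there is one. Suppose that $q=\lceil t/(4s)\rceil$ sets can be added. Then $|C|\le t/2+t/4+s<t$, so $\cW(C)$ is nonempty. But $|\cW(C)|<\Delta e^{-q\kappa_0}\le1$, a contradiction. So the process stops earlier, at a set $C$ as required. The uniform distribution on $\cW(C)\subseteq\cW(B)$ shows that $\kappa(B)\le\kappa_0$. \qed
\end{proof}

The idea is to find a set $B$ above which $\kappa$ is nearly constant. One distribution $\nu$ then supplies sets that are hard to cover, and it does so for all moderate extensions of $B$ at once.

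\begin{proposition}\label{prop:sep}
Let $D\ge1$ be an integer with $32\,Ds\,(1+\log_2\kappa_0)\le t$. Then there is an $(s,D,4\kappa_0)$-separating distribution in $X$.
\end{proposition}

\begin{proof}
Put $\ell=16Ds$ and $f=\lfloor\log_2\kappa_0\rfloor+1$, so that $f\ell\le t/2$. We first find $B\subseteq X$ with $|B|\le(f-1)\ell$ and
\begin{equation}\label{eq:stable}
\kappa(B\cup J)\le2\kappa(B)\quad\text{for all }J\subseteq X\text{ with }|J|\le\ell .
\end{equation}
Start with $B=\emptyset$ and add a violating set $J$ as long as there is one. After $f$ additions we would have $|B|\le t/2$ and $\kappa(B)>2^f>\kappa_0$, contrary to Lemma~\ref{lem:kappa}. So the process stops earlier.

Write $\kappa=\kappa(B)$, and let $\nu$ attain the minimum in \eqref{eq:minimax} for $B$. Choose independent random sets $A_1,\dots,A_{4D}$, each the union of four independent samples from $\nu$. Together they have at most $\ell$ elements. A fixed $Z\in\cW(B)$ contains $A_i$ with probability at most $e^{-4\kappa}$.

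Put $B_i=B\cup\bigcup_{j\ne i}A_j$. Let $\mu_i$ attain the maximum in \eqref{eq:minimax} for $B_i$, chosen by a fixed rule that depends only on $B_i$. By \eqref{eq:stable},
\[
\mu_i\{Z\mid S\subseteq Z\}\ge e^{-2\kappa}\quad\text{for all small }S.
\]
The random distribution $\mu_i$ is independent of $A_i$ and is supported on $\cW(B_i)\subseteq\cW(B)$. Hence $\mu_i\{Z\mid A_i\subseteq Z\}$ has expectation at most $e^{-4\kappa}$. Call $i$ \emph{good} if this quantity is at most $\frac12e^{-2\kappa}$. By Markov's inequality, $i$ fails to be good with probability at most $2e^{-2\kappa}<1/2$. So we can fix an outcome with at least $2D$ good indices, and a set $R$ of exactly $2D$ of them. Then
\begin{equation}\label{eq:pencil}
\mu_i\{Z\mid S\subseteq Z,\ A_i\not\subseteq Z\}\ge\tfrac12e^{-2\kappa}\quad\text{for all }i\in R\text{ and all small }S.
\end{equation}

Let $\mu$ be the average of the $\mu_i$ with $i\in R$, and let $Z_1,\dots,Z_D$ lie in its support. Each $Z_a$ belongs to some $\cW(B_i)$ and therefore contains all of $A_1,\dots,A_{4D}$ with at most one exception. So $A_i\subseteq Z_1\cap\dots\cap Z_D$ for at least half of the indices $i\in R$. By \eqref{eq:pencil}, every small $S$ satisfies
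\[
\mu\{Z\mid S\subseteq Z,\ Z_1\cap\dots\cap Z_D\not\subseteq Z\}\ge\tfrac14e^{-2\kappa}\ge e^{-4\kappa}\ge e^{-4\kappa_0},
\]
where we used $1\le\kappa\le\kappa_0$. \qed
\end{proof}

\section{Interplay of Both Results}\label{sec:interplay}

Up to factors polynomial in $k$ and $\ln\ln\Delta$, Proposition~\ref{prop:sep} provides a separating distribution with $D\approx t$ and $h\approx(\ln\Delta)/t$. Proposition~\ref{prop:nosep} forbids $D\gg h$. This leaves $t^2\lesssim\ln\Delta$.

\begin{theorem}\label{thm:gen}
Let $k\ge2$ and let $\K=(G,M,I)$ be a finite context whose concept lattice has no Boolean sublattice of dimension $k$. Let $\Delta\ge16$ bound the number of lower neighbours of every concept, for example $\Delta=\max\{|M|,16\}$. Then every extent $X$ satisfies
\[
\gamma(X)\le10^4\,k^{7/2}\sqrt{\ln\Delta}\,(\ln\ln\Delta)^2 .
\]
\end{theorem}

\begin{proof}
Write $t=\gamma(X)$ and $\lambda=\ln\ln\Delta>1$. If $k\ge\ln\Delta$, then Lemma~\ref{lem:hit}\,iii) gives $t\le5k^2\ln\Delta\le5k^{5/2}\sqrt{\ln\Delta}$, and we are done. So let $k<\ln\Delta$, and suppose that $t>10^4k^{7/2}\lambda^2\sqrt{\ln\Delta}$.

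Put $s=\lceil29k^2\lambda\rceil$. Then $4k^2\le s\le30k^2\lambda<t/4$, so Section~\ref{sec:connect} applies. By Lemma~\ref{lem:kappa} and $4s<t$ we have $1\le\kappa_0<\ln\Delta$. Put
\[
h=4\kappa_0,\qquad m=\lfloor h/c\rfloor+1,\qquad D=md .
\]
Since $c=1/(12k^2)$, we have $m\le49k^2\kappa_0\le49(\ln\Delta)^3$. Hence $\ln m\le7\lambda$, and
\[
1+\delta^{-1}\ln m\le1+28k^2\lambda\le s .
\]
By Proposition~\ref{prop:nosep}, there is no $(s,D,h)$-separating distribution in $X$.

On the other hand, $d\le3k\lambda$ and $1+\log_2\kappa_0\le3\lambda$. Thus $D\le147k^3\lambda\kappa_0$, and
\[
32\,Ds\,(1+\log_2\kappa_0)\le14112\,k^3\lambda^2s\,\kappa_0
=\frac{56448\,k^3\lambda^2s^2\ln\Delta}{t}
\le\frac{10^8\,k^7\lambda^4\ln\Delta}{t}<t .
\]
By Proposition~\ref{prop:sep}, such a distribution exists. This is a contradiction. \qed
\end{proof}

\begin{theorem}\label{thm:size}
Let $k\ge2$ and $n\ge16$, and let $\K$ be a context with at most $n$ objects and at most $n$ attributes. If
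\[
|\BB(\K)|>\exp\big(2\cdot10^4\,k^{7/2}(\ln n)^{3/2}(\ln\ln n)^2\big),
\]
then $\BB(\K)$ has a Boolean sublattice of dimension $k$.
\end{theorem}

\begin{proof}
Suppose that $\K$ is $k$-free, and let $t$ be the largest value of $\gamma$. Every extent is the closure of at most $t$ objects, so $|\BB(\K)|\le(n+1)^t\le e^{2t\ln n}$. Now apply Theorem~\ref{thm:gen} with $\Delta=n$. \qed
\end{proof}

In particular, for fixed $\varepsilon>0$, a context of this size with $\exp((\ln n)^{3/2+\varepsilon})$ concepts has a Boolean sublattice of dimension at least $(\ln n)^{2\varepsilon/7-o(1)}$. Example~\ref{ex:subspace} shows that both theorems fail for Boolean intervals, already for $k=2$.

Koyda and Stumme~\cite{KS} also ask about substructures other than Boolean ones. For the question of growth, Theorem~\ref{thm:size} gives the following dichotomy.

\begin{corollary}
Let $S$ be a finite lattice with at least two elements. Among the contexts with at most $n$ objects and at most $n$ attributes whose concept lattice has no sublattice isomorphic to $S$, the largest number of concepts is
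\begin{enumerate}
\item[i)] exactly $2^n$ if $S$ is not distributive,
\item[ii)] at most $\exp\big(O_S((\ln n)^{3/2}(\ln\ln n)^2)\big)$ if $S$ is distributive.
\end{enumerate}
\end{corollary}

\begin{proof}
All sublattices of $\BB(n)$ are distributive, which gives i). A finite distributive lattice is a sublattice of $\BB(k)$ for some $k\ge2$, which gives ii). \qed
\end{proof}

\begin{corollary}
Fix $k\ge2$. For a context with at most $n$ objects and at most $n$ attributes, one can decide in time $\exp(O_k((\ln n)^{3/2}(\ln\ln n)^2))$ whether its concept lattice has a Boolean sublattice of dimension $k$.
\end{corollary}

\begin{proof}
List the concepts with polynomial delay using Next Closure~\cite{GW}. If their number exceeds the bound of Theorem~\ref{thm:size}, stop and answer yes. Otherwise test all sets of $2^k$ concepts. \qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Contranominal scales, however large, do not force a Boolean sublattice of dimension four. A number of concepts that is large compared with the context does. For contexts with at most $n$ objects and attributes, $\exp((\ln n)^{3/2+\varepsilon})$ concepts force every fixed finite distributive lattice as a sublattice once $n$ is large. At this size there need not be any Boolean interval of dimension two.

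Two questions remain open. First, is the number of concepts of a $k$-free context polynomial for fixed $k\ge4$? A product of $k-1$ chains is $k$-free and gives $(\lfloor n/(k-1)\rfloor+1)^{k-1}$ concepts, and we know no example with a larger exponent. A positive answer would follow if $\gamma(X)$ were bounded in terms of $k$ alone. Our proof stops at $\sqrt{\ln\Delta}$ because each use of Lemma~\ref{lem:step} gains only a constant factor. Secondly, Theorem~\ref{thm:size} restricts both objects and attributes. Does the same bound hold when only the number of objects is restricted?

\end{document}
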